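# Classification boundaries of high dimensional discriminant rules with kernel empirical Bayes estimators of the mean vector

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel nonparametric empirical Bayes (NPEB) estimators are used to build linear discriminant rules in high dimensions. We study their limits for two normal groups with identity covariance and fixed, equal sample sizes, whose means differ by $p^b$, $b\ne0$, in $[p^a]$ of $p$ coordinates. The sample mean rule is asymptotically a random guess when $a+2b<1/2$. We show that the NPEB rule with its usual bandwidth is also a random guess on this whole set, which contradicts Theorem 1 of Kim, Park and Park (2022). We then determine, up to its boundary, the part of this set that the best deterministic bandwidth recovers. For $b<0$ it is $a+b>17/28$. For $b>0$ it is $a+2b>3/14$ with a triangle removed, so adding informative features can turn success into failure. We obtain the corresponding boundaries for a class of smooth, symmetric, light-tailed nonnegative kernels with bandwidths at most 2. Within this class, only the variance-corrected normal kernel reaches the information-theoretic boundary.

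**Keywords:** High dimensional discriminant analysis; Nonparametric empirical Bayes; $f$-modeling; Lower bound; Phase diagram

## 1 Introduction

When features greatly outnumber observations, Fisher's rule can break down even with a known covariance matrix, because errors in the estimated means accumulate [6]. Empirical Bayes shrinkage is a natural remedy. In the terminology of [5], one may estimate the marginal density of the sample means ($f$-modeling) or the distribution of the true means ($g$-modeling). The first approach was applied to classification in [7], using the kernel estimator of Brown and Greenshtein [2]. The second, based on the nonparametric maximum likelihood estimator (NPMLE), was studied in [4] and [12].

Kim, Park and Park [11] compared the two approaches when $[p^a]$ coordinates carry a signal of size $p^b$. Their Theorem 1 states that the NPEB rule has vanishing error on a much larger set of $(a,b)$ than the sample mean rule. They suggest that this set may be enlarged further, and that neither the NPEB nor the NPMLE region contains the other.

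The limits of arbitrary classifiers in this model are known from Ingster, Pouet and Tsybakov [9], but these do not tell us what a kernel rule can achieve. Related results on empirical Bayes methods concern squared error. For example, [13] separates $f$-modeling from $g$-modeling in heavy-tailed Poisson problems, and [3] gives sharp regret bounds for normal means. Squared error alone does not determine the classification error, which depends on the direction of the estimate.

This paper makes three contributions, all for identity covariance, fixed equal sample sizes, $b\neq0$ and deterministic bandwidths. First, we find the exact region of the rule in [11]. Apart from one boundary segment it equals that of the sample mean, so the NPEB assertion of their theorem does not hold. Second, where the sample mean fails, we find how much can be recovered by changing the bandwidth, with matching upper and lower bounds. Third, we extend these bounds to other kernels. Remark 2 of [2] leaves open how essential the normal kernel is. For the present problem and our class of kernels, it is the only one that can attain the limit of [9], and it needs a variance correction to do so.

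Section 2 defines the rules, and Section 3 states the results. Section 4 gives examples and Section 5 concludes. The proofs are in the appendices.

## 2 Construction of discriminant rules

We observe independent vectors $X_{gj}\sim N_p(\mu_g,I_p)$, $g=1,2$, $j=1,\dots,n$, where $n$ is fixed and $p\to\infty$. As in [11, 12],
$$
\mu_1=0,\qquad \mu_2=(\underbrace{\Delta,\dots,\Delta}_{l},0,\dots,0)^\top,\qquad \Delta=p^b,\quad l=[p^a],\tag{1}
$$
with $0<a<1$ and $b\ne0$. Put $a_n=\sqrt{n/2}$, $\mu=a_n\mu_2$ and $d=a_n\Delta$. Then
$$
z=a_n(\bar X_2-\bar X_1)=\mu+\xi,\qquad \xi\sim N_p(0,I_p).
$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

### 2.1 Estimation of mean vector

Fix a constant $\theta\ge0$ and a kernel $K$ satisfying the following condition.

**(K)** $K$ is an even probability density with a Lipschitz derivative, $K(0)>0$, and $K(t)+|K'(t)|\le Ce^{-c|t|}$ for some $c,C>0$.

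The normal, logistic, biweight and triweight kernels satisfy (K). For a deterministic bandwidth $h=h_p>0$, define
$$
F(x)=\sum_{j=1}^pK\Big(\frac{x-z_j}{h}\Big),\qquad 
\hat\mu_i=z_i+\lambda\frac{F'(z_i)}{F(z_i)},\qquad \lambda=1+\theta h^2.\tag{2}
$$
The *NPEB estimator* of [11] is the case $K=\phi$, $\theta=0$. We call the estimator *corrected* if $\theta$ equals the variance of $K$. The corrected normal estimator is due to [2, Section 4], where it is used in simulations as a minor variant. Following [2, equation (29)], the *truncated* estimator clips $\lambda F'(z_i)/F(z_i)$ to $[-\sqrt{3\log p},\sqrt{3\log p}]$.

Our results depend on $(K,\theta)$ through the *order*
$$
r=\min\Big\{k\ge1:\int t^{k-1}J(t)\,dt\ne0\Big\},\qquad J(t)=tK(t)+\theta K'(t).
$$
Since $J$ is odd and $\int tJ=\int t^2K-\theta$, every uncorrected estimator has $r=2$. A corrected estimator has $r=4$ if the fourth cumulant of $K$ is nonzero. Since $J$ has exponential tails, $r=\infty$ holds only if $J\equiv0$. Thus $r=\infty$ exactly when $K$ is the $N(0,\theta)$ density.

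### 2.2 The discriminant rule and its error rate

A new observation is assigned to group 2 if
$$
\hat\mu^\top\{X^{new}-(\bar X_1+\bar X_2)/2\}>0.
$$
Let Err be the average of the two unconditional misclassification probabilities. As $\bar X_1+\bar X_2$ is independent of $z$,
$$
\mathrm{Err}=E\,\Phi(-c_nV),\qquad V=\frac{\mu^\top\hat\mu}{\|\hat\mu\|},\qquad c_n=(2n+1)^{-1/2},\tag{3}
$$
with $V=0$ if $\hat\mu=0$. A rule *succeeds* if $\mathrm{Err}\to0$ and *fails* if $\mathrm{Err}\to1/2$. Success is equivalent to $V\to\infty$ in probability, which is the criterion of [11].

## 3 Asymptotic results for kernel rules

Define
$$
\mathcal H=\{(a,b):0<a<1,\ b\ne0,\ a+2b<1/2\},\qquad
\sigma=\begin{cases}2a+2b-1,&b<0,\\ a+2b,&b>0.\end{cases}
$$
Note that $\sigma<1/2$ on $\mathcal H$.

Two known results serve as benchmarks. The sample mean rule, $\hat\mu=z$, succeeds exactly when $a+2b>1/2$ and fails on $\mathcal H$. A rule that is invariant under permutations of the coordinates can succeed only if $\sigma>0$. The latter is essentially the lower bound of [9, Section 3], and Lemma 1 gives the form we need.

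**Theorem 1.** *Assume (1), and let $K=\phi$ and $h=1/\sqrt{\log p}$ in (2).*

*(i) The NPEB rule $(\theta=0)$ fails on all of $\mathcal H$. It succeeds if and only if $a+2b>1/2$, or $a+2b=1/2$ and $b>0$.*

*(ii) The corrected rule $(\theta=1)$ succeeds if and only if $\sigma>0$.*

*Proof.* See Appendix C.

Theorem 1 of [11] asserts that the NPEB rule succeeds on
$$
\mathsf A=\{0\le a+2b\le1/2,\ -1/4<b<0\}\quad\text{and}\quad\mathsf C=\{a+2b\le1/2,\ b>0\}.
$$
By (i), it succeeds at no point of $\mathsf A$ and at no interior point of $\mathsf C$. Their proof uses equation (45) of [2] to place $\hat\mu$ within squared distance $o(p^\varepsilon)$ of a posterior mean. Our equation (12) shows that this holds in probability for the corrected estimator. For the uncorrected one the squared distance has order $p/\log^2p$. The linear term responsible is already visible in [2, Example 1].

A smaller bandwidth reduces this bias but increases the variance. To describe the trade-off, suppose that
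$$
0<h\le2,\qquad \frac{\log(1/h)}{\log p}\to\gamma\in[0,\infty],\tag{4}
$$
and put
$$
\rho=\rho(\gamma)=\max\{1/2-r\gamma,\ 3\gamma/2\},
$$
where the first term is omitted if $r=\infty$.

**Theorem 2.** *Assume (1), (K) and (4), and let $(a,b)\in\mathcal H$. Consider the conditions*
$$
\sigma>\rho(\gamma),\tag{5}
$$
$$
a+b>\tfrac32\min(a,\gamma)\qquad(\text{imposed only when }b>0).\tag{6}
$$
*The rule based on (2) succeeds if the applicable conditions hold. It fails if one of them is strictly reversed.*

*Proof.* See Appendix B.

In (5), $p^\sigma$ is the squared length of the usable signal, and $p^\rho$ measures the length of the estimate computed from pure noise. Condition (6) has a different source. The kernel corrections of an isolated pair of observations cancel, but those of an isolated triple have a sum of order $1/h$. Triples among the signal coordinates can therefore give the numerator of $V$ a random sign.

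We now optimize the bandwidth, allowing it to depend on $(a,b)$. For $r<\infty$, let
$$
\mathcal T_r=\Big\{(a,b)\in\mathcal H:\sigma>\frac3{4r+6}\Big\},
$$
$$
\mathcal R_r=\mathcal T_r\setminus\{0<b\le a/2,\ (4r+6)a+(4r+12)b\le3\}.
$$

**Theorem 3.** *Assume (1) and (K), and let $r<\infty$ and $(a,b)\in\mathcal H$.*

*(i) If $(a,b)\in\mathcal R_r$, the rule based on (2) succeeds for some $h=p^{-\gamma}$. Outside the closure of $\mathcal R_r$, it fails for every deterministic sequence $0<h_p\le2$. For the NPEB rule, this failure holds for every deterministic sequence $h_p>0$.*

*(ii) If $(a,b)\in\mathcal T_r$, the truncated rule succeeds with $h=p^{-1/(2r+3)}$. Outside the closure of $\mathcal T_r$, it fails for every deterministic sequence $0<h_p\le2$.*

*Proof.* See Appendix D.

For the NPEB rule, $r=2$. Up to its boundary, the recoverable part of $\mathcal H$ is
$$
\{b<0,\ a+b>17/28\}\ \cup\ \{b>a/2,\ a+2b>3/14\}\ \cup\ \{b>0,\ 14a+20b>3\}.
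$$
Truncation adds the triangle with vertices $(3/28,3/56)$, $(1/8,1/16)$ and $(3/14,0)$, but leaves the constants $17/28$ and $3/14$ unchanged. The bandwidth $p^{-1/7}$ in (ii) is the classical order for estimating a density derivative [14].

Whenever $r<\infty$, the points of $\mathcal H$ with $0<\sigma<3/(4r+6)$ form a nonempty open set. There all the bandwidths in Theorem 3 fail, while the corrected normal rule succeeds. The NPMLE region of [12], as reported in [11], also contains this set. Thus the comparison favors the NPMLE over the NPEB rule, and the variance correction removes the gap.

## 4 Examples

Table 1 lists limiting error rates at seven points of $\mathcal H$. The entries follow from the theorems and are not simulated. The sample mean rule fails at all seven points.

| $(a,b)$ | NPEB, usual $h$ | NPEB, best $h$ | Truncated NPEB, best $h$ | Corrected biweight, best $h$ | Corrected normal, usual $h$ |
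|---|---|---|---|---|---|
| $(0.40,-0.10)$ | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $(0.65,-0.10)$ | 1/2 | 1/2 | 1/2 | 1/2 | 0 |
| $(0.78,-0.20)$ | 1/2 | 1/2 | 1/2 | 0 | 0 |
| $(0.85,-0.20)$ | 1/2 | 0 | 0 | 0 | 0 |
| $(0.10,0.06)$ | 1/2 | 0 | 0 | 0 | 0 |
| $(0.125,0.06)$ | 1/2 | 1/2 | 0 | 0 | 0 |
| $(0.14,0.06)$ | 1/2 | 0 | 0 | 0 | 0 |

*Table 1: Limiting error rates. "Best" refers to the bandwidths allowed in Theorem 3.*

The first four points lie in $\mathsf A$, and every permutation invariant rule fails at the first. The last three share the same signal strength. As the number of signals increases, the optimally tuned NPEB rule succeeds, then fails, and then succeeds again.

## 5 Concluding Remarks

The factor $1+h^2$ tends to one, yet it moves the normal kernel rule from the boundary of the sample mean to the optimal boundary. No deterministic bandwidth can replace it. Our results are compatible with the finite-sample gains reported in [11]: by (13), for $b>0$ the NPEB rule divides the noise dimension by $(1+\log p)^2$, which is about 52 at $p=500$.

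We have not treated $b=0$, the boundary curves in Theorems 2 and 3, data-dependent bandwidths, or estimated covariance matrices. Signed kernels, such as the Fourier kernel of [15], are also outside our lower bounds.

## References

[1] Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

[2] Brown, L. D., and Greenshtein, E. Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. *Ann. Statist.* 37 (2009), 1685–1704.

[3] Chen, J., and Wu, Y. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070 (2026).

[4] Dicker, L. H., and Zhao, S. D. High-dimensional classification via nonparametric empirical Bayes and maximum likelihood inference. *Biometrika* 103 (2016), 21–34.

[5] Efron, B. Two modeling strategies for empirical Bayes estimation. *Statist. Sci.* 29 (2014), 285–301.

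[6] Fan, J., and Fan, Y. High-dimensional classification using features annealed independence rules. *Ann. Statist.* 36 (2008), 2605–2637.

[7] Greenshtein, E., and Park, J. Application of non parametric empirical Bayes estimation to high dimensional classification. *J. Mach. Learn. Res.* 10 (2009), 1687–1704.

[8] Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[9] Ingster, Y. I., Pouet, C., and Tsybakov, A. B. Sparse classification boundaries. arXiv:0903.4807 (2009).

[10] Jiang, W., and Zhang, C.-H. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37 (2009), 1647–1684.

[11] Kim, J., Park, J., and Park, H. High dimensional discriminant rules with shrinkage estimators of the covariance matrix and mean vector. arXiv:2211.15063 (2022).

[12] Park, H., Baek, S., and Park, J. High-dimensional linear discriminant analysis using nonparametric methods. *J. Multivariate Anal.* 188 (2022), 104836.

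[13] Shen, Y., and Wu, Y. Empirical Bayes estimation: When does $g$-modeling beat $f$-modeling in theory (and in practice)? arXiv:2211.12692 (2022).

[14] Wand, M. P., and Jones, M. C. *Kernel Smoothing*. Chapman and Hall, 1995.

[15] Zhang, C.-H. Empirical Bayes and compound estimation of normal means. *Statist. Sinica* 7 (1997), 181–193.

## Appendix A: Lemmas for the theorems

Put $L=\log p$. Positive constants $c,C$ may change from line to line. We write $Y\preceq B$ if, for every $M$, there is a $C$ such that $P(|Y|>L^CB)\le p^{-M}$ for large $p$, uniformly in any coordinate index. We write $\tilde O_p(B)$ for $O_p(L^CB)$ with some $C$. Lemmas 2–6 assume (K) and (4).

For $N\le p$ points $x_1,\dots,x_N$, let $F$ be their kernel sum as in (2), and let $s=F'/F$. Since $F(x_i)\ge K(0)$, we have $|s(x_i)|\le Cp/h$. For the same reason, deleting from $F$ and $F'$ any terms with $|x_j-x_i|\ge w>0$ changes $s(x_i)$ by at most
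$$
Cp^2h^{-1}e^{-cw/h}.\tag{7}
$$
When the points are independent standard normals $\xi_i$, we write
$$
u^{(N)}=(u_1,\dots,u_N)^\top,\qquad u_i=\xi_i+\lambda s(\xi_i),\qquad U_N=\sum_{i=1}^Nu_i.
$$
Since $K$ is even, $u^{(N)}$ and $-u^{(N)}$ have the same distribution.

The first lemma is a standard second moment argument, as in [9].

**Lemma 1.** *Let $b<0$, $a+2b<1/2$ and $\bar\mu_2=(l\Delta/p)\mathbf 1$. The error rates of a permutation invariant rule under $\mu_2$ and under $\bar\mu_2$ differ by $o(1)$. In particular, the rule fails if $\sigma<0$ and does not succeed if $\sigma=0$.*

*Proof.* By invariance, the error rate is unchanged if the support $S$ of $\mu_2$ is drawn uniformly at random. Depending on the group of $X^{new}$, either $k=n$ or $k=n+1$ of the observed vectors have mean $\mu_2$. Let $S'$ be an independent copy of $S$ and put $t=k\Delta^2$. The $\chi^2$ divergence of the mixture from the law under $\bar\mu_2$ satisfies
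$$
1+\chi^2=E\exp\{t(|S\cap S'|-l^2/p)\}\le\exp\{(l^2/p)(e^t-1-t)\}.
$$
Here we bounded the hypergeometric moment generating function by the binomial one [8, Theorem 4]. The last exponent is $O(p^{2a+4b-1})=o(1)$, so the total variation distance tends to zero.

Under $\bar\mu_2$, every rule has error between $\Phi(-\|\bar\mu_2\|/2)$ and $\Phi(\|\bar\mu_2\|/2)$. Since $\|\bar\mu_2\|^2\sim p^\sigma$, the last assertion follows. ∎

**Lemma 2.** *Let $x_j=v_j+\xi_j$, $j\le N\le p$, where the constants $v_j$ take at most two values. Define*
$$
f(x)=\frac1N\sum_j\phi(x-v_j),\qquad f_h(x)=\int f(x-ht)K(t)\,dt,\qquad \Lambda=1+Nhf_h,
$$
*and $e_i=s(x_i)-(f_h'/f_h)(x_i)$. Then:*

*(a) $f_h\ge cf$ and $(f_h'/f_h)^2\le-\log(2\pi f_h^2)$.*

*(b) At each $x_i$,*
$$
F-\Lambda\preceq\Lambda^{1/2},\qquad \Lambda\preceq F,\qquad f_h'/f_h\preceq1,\qquad e_i\preceq h^{-1}\Lambda^{-1/2}.
$$

*(c) $\sum_iE\Lambda(x_i)^{-1}\le C\sqrt L/h$, and $\|e\|^2=\tilde O_p(h^{-3})$.*

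*Proof.* (a) Since $K$ is even and $h\le2$,
$$
\int\phi(y-ht)K(t)\,dt=\phi(y)\int\cosh(yht)e^{-h^2t^2/2}K(t)\,dt\ge c\phi(y).
$$
The second inequality holds for any normal location mixture (see [10]). Indeed, if $v$ denotes the mixing variable, Jensen's inequality gives
$$
\exp\{(f_h'/f_h)^2(x)/2\}\le E[e^{(x-v)^2/2}\mid x]=\{\sqrt{2\pi}f_h(x)\}^{-1}.
$$

(b) A nonnegative function with a Lipschitz derivative satisfies $K'^2\le CK$. Given $x_i$, the terms $j\ne i$ of $F(x_i)$ are independent and bounded, with total variance at most $C\Lambda(x_i)$. The same is therefore true of $hF'(x_i)$. The conditional means of these two sums are $\Lambda(x_i)+O(1)$ and $h\Lambda'(x_i)+O(1)$. Bernstein's inequality gives
$$
|F-\Lambda|+h|F'-\Lambda'|\preceq\Lambda^{1/2}\quad\text{at }x_i.
$$
Together with $F(x_i)\ge K(0)$, this implies $\Lambda\preceq F$. Part (a) and $f_h(x_i)\ge c\phi(\xi_i)/p$ give $f_h'/f_h\preceq1$. The bound for $e_i$ now follows from
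$$
e_i=\frac{F'-\Lambda'-(f_h'/f_h)(F-\Lambda+1)}{F}\Big|_{x_i}.
$$

(c) The sum equals $\int Nf/(1+Nhf_h)$, and the integrand is at most $C/h$. The set within $2\sqrt L$ of some $v_j$ has length at most $8\sqrt L$, and its complement contributes at most $2/p$. The bound for $\|e\|^2$ follows from (b) and Markov's inequality. ∎

In the remaining lemmas $f=\phi$. Put $B_h(x)=x+\lambda f_h'(x)/f_h(x)$, so that $u_i=B_h(\xi_i)+\lambda e_i$.

**Lemma 3.** *If $r=\infty$, then $B_h\equiv0$. If $r<\infty$, the following hold.*

*(a) If $\gamma>0$, then $|B_h(x)|\le L^Ch^r$ for $|x|\le2\sqrt L$ and large $p$.*

*(b) If $h\to h_0\in[0,2]$, there is a bounded interval $I$ on which $|f_hB_h|\ge ch^r$ for large $p$.*

*Proof.* The identity $\phi'(y)=-y\phi(y)$ and integration by parts give
$$
xf_h+f_h'=h\int tK(t)\phi(x-ht)\,dt,\qquad h^2f_h'=h\int K'(t)\phi(x-ht)\,dt.
$$
Hence
$$
f_h(x)B_h(x)=h\int J(t)\phi(x-ht)\,dt,\tag{8}
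$$
which settles the case $r=\infty$.

For $r<\infty$, expand $\phi(x-ht)$ in $ht$. The terms of degree at most $r-2$ integrate to zero against $J$. The remainder is at most
$$
C|ht|^{r-1}(1+|x|+|ht|)^{r-1}\phi(x)e^{|xht|}.
$$
In (a) we have $h|x|\to0$, so the exponential tails of $J$ and $f_h\ge c\phi$ give the bound.

If $h_0=0$, the same expansion shows that $h^{-r}f_hB_h$ converges uniformly to a nonzero multiple of $\phi^{(r-1)}$. If $h_0>0$, (8) converges uniformly to a continuous function. That function is not identically zero, since $J\not\equiv0$ and the Fourier transform of $\phi$ has no zeros. This proves (b). ∎

**Lemma 4.** *Let $\eta>0$.*

*(a) Suppose that $\gamma<\infty$, and that $\gamma>0$ or $r=\infty$. Then $\|u^{(N)}\|=O_p(p^{\rho+\eta})$ for $N\le p$.*

*(b) If $\rho>0$ and $p/2\le N\le p$, then $\|u^{(N)}\|\ge p^{\min(\rho,1/2)-\eta}$ with probability tending to one. This also holds for the truncated estimator.*

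*Proof.* Lemmas 2(c) and 3 give $\|u^{(N)}\|^2=\tilde O_p(ph^{2r}+h^{-3})$, with the first term absent if $r=\infty$. This proves (a). For (b), we may take $\eta$ small and pass to a subsequence on which $h$ converges.

*Case $\gamma<1$.* Take $I$ from Lemma 3(b), or $I=[0,1]$ if $r=\infty$. Condition on $\xi_1=x\in I$. All the following bounds are uniform in $x$. We have $u_1=W/F(x)$, where $F(x)=O_p(Nh)$ and
$$
W=xK(0)+\sum_{j=2}^NY_j,\qquad Y_j=xK\Big(\frac{x-\xi_j}h\Big)+\frac\lambda hK'\Big(\frac{x-\xi_j}h\Big).
$$
The $Y_j$ are independent, with $EY_j=hf_h(x)B_h(x)$, $EY_j^2\le C/h$ and $|Y_j|\le C/h$.

If $\rho>3\gamma/2$, then $r<\infty$ and $|EW|\ge cNh^{r+1}\gg\sqrt{N/h}$. Chebyshev's inequality gives $|W|\ge cNh^{r+1}/2$ with probability tending to one.

If $\rho=3\gamma/2$, then $h\to0$ and $\mathrm{Var}(Y_j)\sim h^{-1}\phi(x)\int K'^2$. The Berry–Esseen theorem gives
$$
P\big(|W|\le p^{-\eta/4}\sqrt{N/h}\big)\le Cp^{-\eta/4}+C(Nh)^{-1/2}\to0.
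$$

In both situations, $|u_1|\ge p^{\rho-1/2-\eta/2}$ with conditional probability tending to one. A positive fraction of the $\xi_i$ lie in $I$. By Markov's inequality, all but $o_p(N)$ of these indices satisfy the same bound. With probability tending to one, therefore,
$$
\sum_{\xi_i\in I}\min(u_i^2,1)\ge cp^{\min(2\rho,1)-\eta}.
$$
If truncation is active at such an index, the truncated estimate has absolute value at least $\sqrt{3L}-C\ge1$. The bound thus survives truncation.

*Case $\gamma\ge1$.* Choose $x_0>0$ with $\phi(x_0)=p^{-\eta}$. With probability tending to one, $p^{1-\eta+o(1)}$ of the $\xi_i$ exceed $x_0$. Put $w=C_1h\log(p/h)\le p^{-1+o(1)}$. Given $\xi_i>x_0$, the probability that another point lies within $w$ of $\xi_i$ is at most $2Nw\phi(x_0-w)\to0$. By Markov's inequality, all but a vanishing fraction of these points are isolated in this sense.

For large $C_1$, (7) gives $|\lambda s(\xi_i)|\le1$ at each isolated point. Hence $u_i\ge1$ there, with or without truncation, and $\|u^{(N)}\|^2\ge p^{1-2\eta}$. ∎

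The next two lemmas determine the size of $U_N$. In both, $0<\gamma<1$ and $w=C_1hL$, with $C_1$ so large that (7) is at most $p^{-10}$.

**Lemma 5.** *If $0<\gamma<1$ and $N\le p$, then $U_N=\tilde O_p\{\sqrt N+\min(N,1/h)^{3/2}\}$.*

*Proof.* It suffices to bound $T_N=\sum_is(\xi_i)$, which has mean zero by symmetry. Let $T_{N-1}$ be the same statistic computed without $y=\xi_N$. The Efron–Stein inequality [1, Theorem 3.1] gives
$$
ET_N^2\le NE(T_N-T_{N-1})^2.
$$
Put $k_i=K((\xi_i-y)/h)$ and $k_i'=K'((\xi_i-y)/h)$. With $F$ and $s$ computed from all $N$ points,
$$
T_N-T_{N-1}=s(y)+\sum_{i<N}\frac{h^{-1}k_i'-s(\xi_i)k_i}{F(\xi_i)-k_i}.\tag{9}
$$
Terms with $|\xi_i-y|\ge w$ contribute $O(p^{-9})$. Call the other indices $i<N$ neighbors, and put $\Lambda_0=\Lambda(y)$ and $\omega=h+\Lambda_0^{-1/2}$.

For bounds of the form $\preceq$ we may assume $|y|\le C\sqrt L$. Since $w\sqrt L\to0$, the number of neighbors is conditionally binomial with mean at most $CNw\phi(y)\le CL\Lambda_0$. This number is therefore $\preceq\Lambda_0$.

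For every neighbor, Lemma 2(a) gives $\Lambda(\xi_i)-\Lambda_0\preceq h\Lambda_0$. Lemma 2(b) and $F(\xi_i)-k_i\ge K(0)$ then give
$$
|s(y)|+|s(\xi_i)|\preceq\omega/h,\qquad \Lambda_0\preceq F(\xi_i)-k_i,\qquad F(\xi_i)-k_i-\Lambda_0\preceq\omega\Lambda_0.
$$
The terms of (9) containing $s$ thus contribute $\preceq\omega/h$. In the other terms, replacing every denominator by $\Lambda_0$ causes a total error $\preceq\omega/h$. What remains, up to $O(p^{-9})$, is
$$
\frac1{h\Lambda_0}\sum_{i<N}k_i'=-\frac{s(y)F(y)}{\Lambda_0}\preceq\frac\omega h.
$$
We conclude that
$$
T_N-T_{N-1}\preceq1+h^{-1}\Lambda(y)^{-1/2}.\tag{10}
$$
The left side is always $O(p^3)$, so the exceptional event can be ignored in its second moment. Lemma 2(c) yields $ET_N^2\le L^C(N+h^{-3})$.

For a second bound, suppose that at most one other point lies within $2w$ of $y$. After deleting interactions at distance at least $w$, the point $y$ is either isolated or part of an isolated pair. An isolated point has score zero, and the scores of an isolated pair cancel because $K'$ is odd. Hence $T_N-T_{N-1}=O(p^{-9})$.

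The complementary event has probability at most $(4Nw)^2$. On it, (10) gives $T_N-T_{N-1}\preceq1/h$. Thus $ET_N^2\le L^CN^3$, and the two bounds together prove the lemma. ∎

**Lemma 6.** *Let $0<\gamma<1$ and $a>2\gamma/3$. For every $\eta>0$,*
$$
P\big(|U_l|\ge p^{\frac32\min(a,\gamma)-3\eta}\big)\to1.
$$

*Proof.* The total score of an isolated triple $x+ht_1,x+ht_2,x+ht_3$ is $\tau(t_1,t_2,t_3)/h$, where
$$
\tau(t_1,t_2,t_3)=\sum_{i=1}^3\frac{\sum_{j=1}^3K'(t_i-t_j)}{\sum_{j=1}^3K(t_i-t_j)}.
$$
This function is continuous, vanishes at the origin, and satisfies
$$
\tau(0,0,t)=\frac{2K'(t)\{K(0)-K(t)\}}{\{K(0)+2K(t)\}\{2K(0)+K(t)\}}.
$$
The numerator is the derivative of the nonconstant function $-\{K(0)-K(t)\}^2$. Hence $\tau$ is nonconstant on $[0,R]^3$ for some fixed $R$.

We first count isolated triples. Take $\eta$ small, and choose $x_0\ge0$ such that
$$
\alpha:=lh\phi(x_0)=\phi(0)\min(lh,p^{-\eta}).
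$$
Then $x_0=O(\sqrt L)$, so $\phi\sim\phi(x_0)$ on $[x_0,x_0+1/L]$. Pack this interval with disjoint cells of length $2w+Rh$, each having a central core of length $Rh$. The number of cells has order $1/(hL^2)$. Call a cell *good* if it contains exactly three points, all in its core, and let $M$ count the good cells.

The expected number of points in a cell is $O(L\alpha)=o(1)$. By the multinomial formula, each cell is good with probability of order $\alpha^3$. The same formula shows that two cells are both good with probability $1+o(1)$ times the product of their probabilities, uniformly over pairs. Moreover,
$$
EM\asymp\frac{\alpha^3}{hL^2}\ge p^{3\min(a,\gamma)-2\gamma-3\eta-o(1)}\to\infty.
$$
Chebyshev's inequality gives $M/EM\to1$ in probability.

Now condition on the good cells, the labels of their points, and the positions of all other points. The good triples are then independent. After rescaling, each triple $t^{(k)}$ has density $(1+o(1))R^{-3}$ on $[0,R]^3$. By (7),
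$$
hU_l=\text{constant}+\sum_{k=1}^M\Big\{\lambda\tau(t^{(k)})+h^2\big(t^{(k)}_1+t^{(k)}_2+t^{(k)}_3\big)\Big\}+o(1).
$$
The summands are bounded, with variances bounded away from zero. By the Berry–Esseen theorem, the conditional probability that $|hU_l|\le p^{-\eta}\sqrt M$ is at most $C(p^{-\eta}+M^{-1/2})$. Finally, $\sqrt M/h\ge p^{\frac32\min(a,\gamma)-2\eta}$ with probability tending to one. ∎

## Appendix B: Proof of Theorem 2

We begin by reducing both signs of $b$ to the pure noise estimator.

If $b<0$, Lemma 1 allows us to replace $\mu$ by $m=(ld/p)\mathbf 1$. The estimator is translation equivariant, so under this mean $\hat\mu=m+u$ with $u=u^{(p)}$.

If $b>0$, put $m=\mu$ and $u=(u^{(l)},u^{(p-l)})$, where the two parts are computed separately from the two blocks of $\xi$. With probability tending to one, the two blocks of $z$ are at distance at least $d/2$. Then (7) gives $\|\hat\mu-m-u\|\to0$, uniformly in $0<h\le2$.

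In both cases $\|m\|^2\asymp p^\sigma$, and $u$ has a symmetric distribution. Define
$$
\Gamma=m^\top u,\qquad V^*=\frac{\|m\|^2+\Gamma}{\|m+u\|}.
$$
For $b>0$, each argument below shows that $\|m+u\|\ge\|m\|/2$ with probability tending to one. On that event, $|V-V^*|\le4\|\hat\mu-m-u\|$. It therefore suffices, for either sign of $b$, to study $E\Phi(-c_nV^*)$.

### Claim I: The rule succeeds under the stated conditions

Since $\rho<\sigma<1/2$, we have $\gamma<1/3$, and $\gamma=0$ is possible only if $r=\infty$. Lemma 4(a) gives $\|u\|=o_p(\|m\|^2)$, and $\|m\|\to\infty$. It remains to prove $\Gamma=o_p(\|m\|^2)$, because then
$$
V^*\ge\frac{(1+o_p(1))\|m\|^2}{\|m\|+\|u\|}\overset{p}{\to}\infty.
$$

- If $\gamma=0$, then $\rho=0$, and $|\Gamma|\le\|m\|\|u\|=O_p(\|m\|p^\eta)$ for every $\eta>0$.
- If $\gamma>0$ and $b<0$, Lemma 5 and $\gamma<1/3$ give $U_p=\tilde O_p(\sqrt p)$. Hence $\Gamma=\|m\|U_p/\sqrt p=\tilde O_p(\|m\|)$.
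- If $\gamma>0$ and $b>0$, Lemma 5 and (6) give $U_l=o_p(ld)$. Hence $\Gamma=dU_l=o_p(ld^2)$.

In each case $\Gamma=o_p(\|m\|^2)$.

### Claim II: The rule fails if a condition is strictly reversed

*Step 1.* We show that the rule fails whenever
$$
\|m\|=o_p(\|u\|)\qquad\text{and}\qquad\|m\|^2=o_p(\|u\|+|\Gamma|).\tag{11}
$$
Put $V_\pm=(\|m\|^2\pm\Gamma)/\|m\pm u\|$ and $Q=\Gamma/\|u\|$. By symmetry, $V_+=V^*$ and $V_-$ have the same distribution. Under (11), $V_\pm=\pm Q+o_p(1+|Q|)$. Also,
$$
\sup_x\big|\Phi\big(c_n\{x+\varepsilon(1+|x|)\}\big)-\Phi(c_nx)\big|\to0\quad\text{as }\varepsilon\to0.
$$
Thus $\Phi(-c_nV_+)+\Phi(-c_nV_-)\to1$ in probability. Taking expectations gives $E\Phi(-c_nV^*)\to1/2$.

*Step 2.* Suppose $\sigma<\rho$. If $\rho=0$, then $b<0$ and $|V^*|\le\|m\|\to0$, so the rule fails. If $\rho>0$, both $\sigma$ and $\sigma/2$ are less than $\min(\rho,1/2)$. Lemma 4(b), with $N=p$ or $N=p-l$, then gives (11).

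*Step 3.* Suppose $b>0$, $\sigma\ge\rho$ and $a+b<\frac32\min(a,\gamma)$. Then $0<\gamma<1/3$ and $b<a/2$. It follows that $2a>\sigma\ge3\gamma/2$, so $a>2\gamma/3$. Lemma 6 gives $ld=o_p(|U_l|)$, that is, $\|m\|^2=o_p(|\Gamma|)$. Since $|\Gamma|\le\|m\|\|u\|$, both parts of (11) hold. ∎

## Appendix C: Proof of Theorem 1

The NPEB rule has $r=2$, $\gamma=0$ and $\rho=1/2$, so it fails on $\mathcal H$ by Theorem 2. Necessity in (ii) follows from Lemma 1, since $\sigma\le0$ implies $b<0$ and $a+2b<1/2$.

For the remaining assertions, put $\epsilon=l/p$ and $\nu=1+h^2$, and apply Lemma 2 to $z$. Here $f_h$ is the density of $(1-\epsilon)N(0,\nu)+\epsilon N(d,\nu)$. Hence $f_h'(x)/f_h(x)=\{\delta(x)-x\}/\nu$, where
$$
\delta(x)=\frac{d\,\epsilon\, e^{(dx-d^2/2)/\nu}}{1-\epsilon+\epsilon\, e^{(dx-d^2/2)/\nu}}.
$$
Applying $\delta$ coordinatewise, we obtain
$$
\hat\mu=\beta z+(1-\beta)\delta(z)+\lambda e,\qquad\beta=1-\lambda/\nu,\qquad\|e\|=\tilde O_p(1).\tag{12}
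$$
We have $\beta=1/(1+L)$ if $\theta=0$, and $\beta=0$ if $\theta=1$. We work on the event $\max_i|\xi_i|\le2\sqrt L$, whose probability tends to one.

*Case $b>0$.* Here $\|\delta(z)-\mu\|\to0$, so $\|\hat\mu-\mu-\beta\xi\|=\tilde O_p(1)$. Since $\|\mu\|$ grows as a power of $p$,
$$
V=(1+o_p(1))\frac{\|\mu\|^2}{\sqrt{\|\mu\|^2+\beta^2p}}.\tag{13}
$$
For $\theta=1$ this always diverges. For $\theta=0$ it diverges exactly when $a+2b\ge1/2$.

*Case $b<0$.* Now $\delta(z_i)=(1+o(1))\epsilon d$ uniformly in $i$.

First let $\theta=0$ and $a+2b\ge1/2$. Since $\epsilon=o(\beta)$, (12) gives
$$
\mu^\top\hat\mu=(1+o_p(1))\beta\|\mu\|^2,\qquad\|\hat\mu\|=(1+o_p(1))\beta\sqrt p.
$$
Thus $V=(1+o_p(1))\|\mu\|^2/\sqrt p$, which diverges exactly when $a+2b>1/2$.

Finally let $\theta=1$ and $\sigma>0$, and put $q=ld/\sqrt p\asymp p^{\sigma/2}$. Then $\|\hat\mu\|=(1+o_p(1))q$ and $\mu^\top\delta(z)=(1+o(1))q^2$. For $|x-d|\le2\sqrt L$ we have $\phi(x-d)\le Cf_h(x)$, so $E\Lambda(z_i)^{-1}\le C\sqrt L/(ph)$ for $i\le l$. Lemma 2(b) gives $\sum_{i\le l}e_i^2=\tilde O_p(l/p)$. By the Cauchy–Schwarz inequality, $\mu^\top e=\tilde O_p(q)$. Hence $V=(1+o_p(1))q\to\infty$. ∎

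## Appendix D: Proof of Theorem 3

The minimum of $\rho(\gamma)$ is $\kappa=3/(4r+6)$, attained at $\gamma_*=1/(2r+3)$. Every sequence of bandwidths in $(0,2]$ has a subsequence satisfying (4), so it suffices to prove failure along such subsequences.

**Success in (i).** Let $(a,b)\in\mathcal R_r$. If $b<0$ or $b>a/2$, Theorem 2 applies with $\gamma=\gamma_*$. Otherwise $(4r+6)a+(4r+12)b>3$. This is exactly the condition for the existence of a $\gamma$ with
$$
(1/2-\sigma)/r<\gamma<\tfrac23(a+b).
$$
Any such $\gamma$ satisfies (5) and (6).

**Failure in (i) for $h\le2$.** A point of $\mathcal H$ outside the closure of $\mathcal R_r$ satisfies either $\sigma<\kappa$, or
$$
0<b<a/2\quad\text{and}\quad(4r+6)a+(4r+12)b<3.
$$
In the first case, (5) is strictly reversed for every $\gamma$. In the second, (5) is strictly reversed if $\gamma<(1/2-\sigma)/r$. For all other $\gamma$ we have $\gamma>\frac23(a+b)$, and then $b<a/2$ shows that (6) is strictly reversed. Theorem 2 gives failure.

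**Failure of the NPEB rule for $h>2$.** Write
$$
\hat\mu_i=(1-h^{-2})z_i+h^{-2}G(z_i),\qquad G(x)=\frac{\sum_jz_j\phi((x-z_j)/h)}{\sum_j\phi((x-z_j)/h)}.
$$
The derivative of $G$ is a weighted variance divided by $h^2$, so $G$ is nondecreasing. Hence $|\hat\mu_i-\hat\mu_j|\ge\frac34|z_i-z_j|$. With probability tending to one,
$$
\|\hat\mu\|^2\ge\frac1{2p}\sum_{i,j}(\hat\mu_i-\hat\mu_j)^2\ge\frac9{16}\sum_i(z_i-\bar z)^2\ge\frac p2,
$$
where $\bar z$ is the average of the coordinates of $z$.

If $b<0$, the reduction in Appendix B holds for every $h$. The same inequality applied to $u^{(p)}$ gives (11). If $b>0$, then $|\hat\mu_i|\le\max_j|z_j|\le2d$ with probability tending to one, so $|V|\le Cld^2/\sqrt p\to0$. The rule therefore fails throughout $\mathcal H$.

**Part (ii).** Clipping is odd and 1-Lipschitz, and the truncated estimator is still translation equivariant. The reduction in Appendix B therefore remains valid. If $\sigma<\kappa$, Lemma 4(b) gives (11), and the rule fails.

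Now let $\sigma>\kappa$ and $h=p^{-\gamma_*}$. With probability tending to one, $\max_i|\xi_i|\le\sqrt{2.5L}$. By Lemma 3(a), each value
$$
\lambda(f_h'/f_h)(\xi_i)=-\xi_i+B_h(\xi_i)
$$
then lies inside the clipping interval, at distance at least one from its ends. Clipping moves $\lambda s(\xi_i)$ toward this value, by at most $\lambda|e_i|\,1\{\lambda|e_i|\ge1\}\le\lambda^2e_i^2$. Thus Lemma 4(a) still holds, and $U_p$ changes by $\tilde O_p(h^{-3})$, where $h^{-3}\le p^{3/7}$.

For $b<0$ we again have $U_p=\tilde O_p(\sqrt p)$. For $b>0$, clipping gives $|U_l|\le Cl\sqrt L=o(ld)$ directly. In both cases $\Gamma=o_p(\|m\|^2)$, and the argument of Claim I proves success. ∎
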